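# The Optimal Number of Samples per State for Estimating the Value of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-stage sampling algorithms estimate the optimal value of a Markov decision process (MDP) by growing a tree of sampled states, with at most $N$ simulator calls at each node. We determine, up to constant factors, the best worst-case accuracy of all such algorithms, adaptive or not. The state space is countable, the horizon is $H\ge3$, and one-stage rewards lie in $[0,1/H]$. For a fixed action set $A$ with $|A|\ge2$, the minimax root-mean-square error has order
$$\min\Big\{1,\ \frac1{\sqrt N}+\sqrt{\frac{H}{N\ln N}}\Big\}.$$
The corresponding horizon term for sparse sampling is $\sqrt{H/N}$. The optimal horizon term persists even if the initial state receives a number of calls doubly exponential in $H$. If only the bias matters and the variance is unrestricted, the minimax order is $\min\{1,\sqrt{H|A|}/N\}$, with absolute constants. Both rates are attained by nonadaptive sampling.

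**Keywords:** multi-stage sampling, Markov decision process, minimax rate, bias, polynomial approximation

## 1 Introduction

Chang, Fu, and Marcus (2002) introduced adaptive multi-stage sampling (AMS), which spends $N$ simulator calls at each sampled state and allocates them by a bandit rule (see also Chang et al. 2005). They gave a bias bound of order $H\ln N/N$ and argued that the nonadaptive sparse sampling of Kearns, Mansour, and Ng (2002) should be much slower. The constant in their bound contains the reciprocals of the action gaps, which can be arbitrarily small. This leaves a basic question open. What accuracy can be guaranteed with $N$ calls per sampled state, and does adaptivity improve it?

We answer this question for $H\ge3$, $N\ge2$, $|A|\ge2$ and rewards in $[0,1/H]$. Let the initial state have its own budget $N_0$.

* For fixed $|A|$ and $\ln N_0\le4\cdot2^{H/80}\ln N$, the minimax root-mean-square error is
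$$\Theta\Big(\min\Big\{1,\ \frac1{\sqrt{N_0}}+\sqrt{\frac H{N\ln N}}\Big\}\Big).\tag{1}$$
* For every $N_0\ge N$, with no restriction on variance, the minimax bias is
$$\Theta\Big(\min\Big\{1,\ \frac{\sqrt{H|A|}}{N}\Big\}\Big),\tag{2}$$
with absolute constants. This is also the order of the minimax error in the limit $N_0\to\infty$.

Thus, when $N_0=N$ and $|A|$ is fixed, the number of calls per sampled state that is necessary and sufficient for a small error $\epsilon$ is
$$\Theta\Big(\frac1{\epsilon^2}\Big(1+\frac H{\ln(H/\epsilon)}\Big)\Big).$$
Our algorithms are nonadaptive, so adaptivity changes only the constants in (1) and (2). We also show that sparse sampling has worst-case bias of order $\min\{1,\sqrt{H/N}\}$ for fixed $|A|$, and that the rate $H\ln N/N$ cannot hold uniformly over MDPs for AMS.

The closest earlier results concern one layer of unknown parameters. Polynomial approximation and moment matching give logarithmic gains in estimating nonsmooth functionals (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). For a population of $N_0$ coins tossed $N$ times each, the rates $1/N$ and $1/\sqrt{N\ln N_0}$ appear in Tian, Kong, and Valiant (2017) and Vinayak et al. (2019). We build on these ideas. A long horizon adds two difficulties. A correction must survive $H$ nested maximizations at unknown noise levels. A lower bound must hide a change that the algorithm can observe at exponentially many nodes.

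Other work studies the *total* number of calls. Examples are multilevel estimators (Syed and Wang 2023), bounds for discounted Bellman equations (Belomestny 2026), and adaptivity in Markov chains with rewinding (Azarmehr et al. 2026). We know of no earlier matching bounds in terms of the horizon and the budget per node.

Section 2 gives the model and the algorithms. Section 3 proves the upper bounds. Section 4 proves the lower bounds and applies them to AMS and sparse sampling. Section 5 discusses what remains open.

## 2 Sampling Algorithms

### 2.1 Background

Let $M=(X,A,P,R)$ have a countably infinite state space, $K=|A|\ge2$ actions, and $0\le R\le1/H$. There is no discounting. We wish to estimate $V_0^*(x_0)$, where $V_H^*=0$ and
$$V_i^*(x)=\max_{a\in A}\Big(R(x,a)+\sum_yP(x,a)(y)V^*_{i+1}(y)\Big).$$

A *tree algorithm* starts with a root at stage $0$ holding $x_0$. A call with action $a$, at a node of stage $i<H$ holding $x$, reveals $R(x,a)$ and creates a child holding a fresh sample from $P(x,a)$. The root may receive $N_0$ calls and every other node $N$ calls. As in AMS, two nodes holding the same state have separate budgets. The algorithm may use randomization and everything it has observed to choose its calls and its output $\hat V$. Define
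$$\mathrm{Err}=\inf\sup_M\big(E(\hat V-V_0^*(x_0))^2\big)^{1/2},\qquad \mathrm{Bias}=\inf\sup_M\big|E\hat V-V_0^*(x_0)\big|,$$
with infima over tree algorithms whose output is integrable. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_K$ may depend on $K$.

For a bounded random variable $Z$, or its law, and for $\theta\ne0$, put
$$\rho_\theta(Z)=\theta^{-1}\ln Ee^{\theta Z}.$$
This is nondecreasing in $\theta$. If $\bar Z_m$ is the mean of $m$ independent copies of $Z$, then
$$\rho_{m\theta}(\bar Z_m)=\rho_\theta(Z).\tag{3}$$
For $\theta>0$ and a tuple $\mu=(\mu_a)_{a\in A}$ of laws with bounded support, define
$$L_\theta(\mu)=\max_a\rho_{-\theta}(\mu_a),\qquad U_\theta(\mu)=\max_a\rho_\theta(\mu_a).$$
The largest mean lies in $[L_\theta,U_\theta]$. Our backups only try to return some point of this interval. We will see that this freedom costs $\theta/8$ over the entire horizon.

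A *polynomial of degree at most $d$* in $\mu$ is a finite linear combination of products of at most $d$ factors $\int g\,d\mu_a$, with each $g$ bounded and Borel. It can be estimated without bias from $d$ independent samples.

Let $\theta>0$, $b\ge1$, let $d\ge1$ be an integer, and let $I$ be a closed interval of length at most $b/\theta$. A $(\theta,b,I,d)$-*selector* is a family $(p_w)$ of polynomials of degree at most $d$, indexed by finitely many points $w\in I$, with two properties. First, $(p_w(\mu))_w$ is a probability vector for every $\mu$. Second,
$$\sum_wp_w(\mu)\operatorname{dist}\big(w,[L_\theta(\mu),U_\theta(\mu)]\big)\le\frac{C_0Kb}{\theta d^2}\tag{4}$$
whenever $I$ meets $[L_\theta(\mu),U_\theta(\mu)]$. Lemma 3.1 constructs selectors with an absolute constant $C_0$.

### 2.2 Algorithm description

The first algorithm adds a correction of logarithmic degree to the maximum of the sample means.

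> **Corrected Multi-stage Sampling (CMS)**
>
> **Parameters:** Set
> $$n=\Big\lfloor\frac N{2K}\Big\rfloor,\quad d=\Big\lfloor\frac{\ln n}{10}\Big\rfloor,\quad m=\Big\lfloor\frac nd\Big\rfloor,\quad\theta=\sqrt{\frac{HK}{n\ln n}},\quad\delta=\frac{2\ln n}{n\theta}.$$
> Take an $(m\theta,80,[-\delta,\delta],d)$-selector and put $\psi=\sum_ww\,p_w$.
>
> **Stage $H$:** Return $0$.
>
> **Stages $1,\dots,H-1$:**
> 1. Call each action $2n$ times. Each call gives an observation equal to the reward plus the child's output.
> 2. Let $t$ be the maximum over actions of the mean of the first $n$ observations.
> 3. From the remaining observations, form $d$ disjoint batches of size $m$ for each action. Let $X_j\in\mathbb R^K$ list the $j$th batch means, each reduced by $t$.
> 4. Let $\hat\nu_S$ be the tuple of empirical marginals of $(X_j)_{j\in S}$. Return $t+\Psi$, where
> $$\Psi=\frac1{d!}\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,|S|^d\,\psi(\hat\nu_S).\tag{5}$$
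>
> **Root:** Call each action $\lfloor N_0/K\rfloor$ times and return the largest mean observation.

Figure 1: The CMS algorithm.

The selector's parameters are admissible when $\ln n\ge10$, since then $2\delta m\theta\le4\ln n/d\le80$. If $n$ is below a suitable absolute constant, or $\theta>1$, or $N_0<K$, CMS simply outputs $0$.

The second algorithm uses the full degree $N$. Each node returns an unbiased estimate of a probability vector, and its entries may be negative.

> **Polynomial Multi-stage Sampling (PMS)**
>
> **Parameters:** Set $\theta=\sqrt{HK}/N$. If $\theta>1$, output $0$. At stage $i$, use a $(\theta,1,[0,1-i/H],N)$-selector $(p_w)$.
>
> **Stage $H$:** Return the unit mass at $0$.
>
> **Stages $0,\dots,H-1$, at state $x$:**
> 1. Call $N$ independent uniformly random actions $a_1,\dots,a_N$. Let $\hat p^{\,j}$ be the vector returned by child $j$.
> 2. In every product occurring in $p_w$, replace the $j$th factor $\int g\,d\mu_a$ by
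> $$K\,\mathbf 1\{a_j=a\}\sum_v\hat p^{\,j}_v\;g\big(R(x,a_j)+v\big).\tag{6}$$
> 3. Return the resulting vector $(\hat p_w)$.
>
> **Output:** $\sum_ww\,\hat p_w$, computed at the root.

Figure 2: The PMS algorithm.

## 3 Convergence Analysis

**Theorem 3.1** *Let $H\ge3$, $N\ge2$ and $K\ge2$. For every MDP of Section 2.1:*

*(a) CMS has root-mean-square error at most $C_K\big(N_0^{-1/2}+\sqrt{H/(N\ln N)}\big)$.*

*(b) PMS, which makes at most $N$ calls at the root, has absolute bias at most $C\sqrt{HK}/N$. Its output is bounded by a number depending only on $N,H,K$.*

**Proof of Theorem 3.1:**

We first solve the one-stage problem and then pass through the stages.

**Lemma 3.1** *There is an absolute constant $C_0$ for which selectors exist for all admissible $(\theta,b,I,d)$.*

The proof is classical, but two of its ideas come from quantum algorithms. Step 2 uses the phases in the mean estimator of Kothari and O'Donnell (2023). Step 3 is a counterpart of search with bounded-error inputs (Høyer, Mosca, and de Wolf 2003), and its formula was suggested by the error-reducing walk of Belovs, Jeffery, and Yolcu (2024).

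**Proof of Lemma 3.1:** Call a polynomial a *coin* if all its values lie in $[0,1]$.

*Step 1: coins from analytic functions.* Let $F(z)=\sum_kc_kz^k$ be analytic in the unit disc, with $0\le\operatorname{Re}F\le1$. Suppose $F$ depends on a parameter, either a law or a real vector, and $c_k$ is a complex polynomial of degree at most $k$ in that parameter. We claim that for $0<r<1$, some coin of degree at most $C/(1-r)$ is uniformly within $1/12$ of $\operatorname{Re}F(r)$.

Let $J_j$ be a Jackson kernel. It is a nonnegative trigonometric polynomial of degree at most $j$ on $[-\pi,\pi]$, with $\int J_j=1$ and $\int|s|J_j(s)\,ds\le C/j$. The quantity
$$\int\operatorname{Re}F(re^{is})\,J_j(s)\,ds$$
lies in $[0,1]$ and is real-linear in $c_0,\dots,c_j$, so it is a coin of degree at most $j$. The bounded harmonic function $\operatorname{Re}F$ has gradient at most $C/(1-r)$ on $|z|=r$. The coin is therefore within $C/(j(1-r))$ of $\operatorname{Re}F(r)$, which proves the claim.

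*Step 2: testing one action.* Fix $t\in\mathbb R$ and $0<\kappa\le1$. We construct a coin $q(\nu)$ of degree at most $C/\sqrt\kappa$ such that
$$q(\nu)\ge\tfrac34\ \text{ if }\rho_{-\theta}(\nu)\ge t+\kappa/\theta,\qquad q(\nu)\le\tfrac14\ \text{ if }\rho_\theta(\nu)\le t-\kappa/\theta.\tag{7}$$
For $Z\sim\nu$, set
$$\tau=\tanh\frac{\theta(Z-t)}2,\qquad y=\frac\tau{\sqrt\kappa},\qquad\zeta=\frac{1-iy}{1+iy},\qquad G(z)=E\,\frac{1-\zeta z}{1+\zeta z}.$$
Since $|\zeta|=1$, we have $\operatorname{Re}G>0$ in the disc. Also $G(0)=1$, and the other Taylor coefficients of $G$ are linear in $\nu$. Hence Step 1 applies to $F=\frac12-\frac i\pi\log G$, whose real part is $\frac12+\frac1\pi\arg G$.

Take $v=\sqrt\kappa/10$ and $r=(1-v)/(1+v)$, so that $1-r\ge v$. Then
$$G(r)=E\,\frac{v(1+y^2)}{1+v^2y^2}+i\,(1-v^2)\,E\,\frac y{1+v^2y^2}.$$
In the first case of (7),
$$E(1-\tau)^2\le E\,\frac{1-\tau}{1+\tau}=Ee^{-\theta(Z-t)}\le e^{-\kappa}\le1-\frac\kappa2 .$$
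This gives $Ey\ge\frac14\sqrt\kappa\,(1+Ey^2)$. Because $|y|\le\kappa^{-1/2}$, replacing $y$ by $y/(1+v^2y^2)$ changes it by at most $\sqrt\kappa\,y^2/100$. Therefore
$$\operatorname{Im}G(r)\ge0.99\cdot0.24\,\sqrt\kappa\,(1+Ey^2)\ge2\operatorname{Re}G(r).$$
Thus $\arg G(r)\ge\pi/3$ and $\operatorname{Re}F(r)\ge5/6$. In the second case of (7), the same argument with $-y$ gives $\operatorname{Re}F(r)\le1/6$. Step 1 now yields $q$.

*Step 3: testing all actions.* For $u\in[-1,1]$, put
$$\xi=\frac{2uz}{1-z^2},\qquad h_u(z)=\xi+\sqrt{1+\xi^2}.$$
In the unit disc, $2z/(1-z^2)$ is purely imaginary only when $z$ is, and then its modulus is below $1$. So $\xi$ avoids the rays $\{is:s\in\mathbb R,\ |s|\ge1\}$, and the principal square root is analytic. The identity $h_u-1/h_u=2\xi$ shows that $h_u$ never meets the imaginary axis. As $h_u(0)=1$, it follows that $\operatorname{Re}h_u>0$. The $k$th Taylor coefficient of $h_u$ has degree at most $k$ in $u$.

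For $(u_a)\in[-1,1]^K$, let $S=K^{-1/2}\sum_ah_{u_a}$. Since $S(0)=\sqrt K$ and $\operatorname{Re}S>0$, Step 1 applies to $F=S/(1+S)$. Choose $r\in(0,1)$ with $2r/(1-r^2)=5\sqrt K$, so that $1-r\ge c/\sqrt K$.

Each $h_u(r)$ is positive. It is at least $5\sqrt K$ if $u\ge1/2$ and at most $1/(5\sqrt K)$ if $u\le-1/2$. Thus $F(r)\ge5/6$ if some $u_a\ge1/2$, and $F(r)\le1/6$ if all $u_a\le-1/2$.

Apply Step 1 and substitute $u_a=2q(\mu_a)-1$. We obtain a coin of degree at most $C\sqrt{K/\kappa}$ that is
$$\ge\tfrac34\ \text{ if }L_\theta(\mu)\ge t+\kappa/\theta,\qquad\le\tfrac14\ \text{ if }U_\theta(\mu)\le t-\kappa/\theta.\tag{8}$$

*Step 4: searching.* Fix $\kappa_*>0$. Put $\lambda_j=(3/4)^j|I|$, and let $J\ge0$ be the least integer with $\theta\lambda_J\le\kappa_*$. Consider the following imaginary experiment, which starts from $I$.

At step $j<J$, the current interval has length $\lambda_j$. Take the coin (8) with $t$ its midpoint and $\kappa=\theta\lambda_j/(4b)\le1$. Toss it $6(J-j)+1$ times, using its value as the probability of heads. Discard the lowest quarter of the interval if heads wins, and the highest quarter otherwise. Let $p_w$ be the probability that the final midpoint is $w$.

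These probabilities are polynomials. Writing $k=J-j$, their degree is at most
$$\sum_{k\ge1}Ck\sqrt{Kb/\kappa_*}\,(3/4)^{(k-1)/2}\le C_1\sqrt{Kb/\kappa_*}.$$

Suppose the current interval meets $[L_\theta,U_\theta]$. Discarding its lowest quarter destroys this property only if $U_\theta<t-\lambda_j/4$. Discarding its highest quarter does so only if $L_\theta>t+\lambda_j/4$. By (8) and Hoeffding's inequality, the property is first lost at step $j$ with probability at most $2^{-(J-j)}$. In that event the final point is still within $\lambda_j$ of $[L_\theta,U_\theta]$. The expected distance is therefore at most
$$\lambda_J\Big(1+\sum_{k\ge1}(2/3)^k\Big)\le3\kappa_*/\theta.$$
Taking $\kappa_*=C_1^2Kb/d^2$ proves the lemma. ∎

The next lemma uses the risk-sensitive recursion of Howard and Matheson (1972).

**Lemma 3.2** *Let $\theta,\eta>0$, and let $W_i(x)$ be uniformly bounded random variables with $W_H=0$. At $(i,x)$, let $\mu_a$ be the law of $R(x,a)+W_{i+1}(Y)$, where $Y\sim P(x,a)$ is drawn independently. Suppose that for all $i_0\le i<H$ and all $x$,*
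$$\rho_\theta(W_i(x))\le U_\theta(\mu)+\eta,\qquad\rho_{-\theta}(W_i(x))\ge L_\theta(\mu)-\eta.\tag{9}$$
*Then, for both signs,*
$$E\exp\big(\pm\theta(W_{i_0}(x)-V_{i_0}^*(x))\big)\le\exp\big(\theta^2/8+H\theta\eta\big).$$
*In particular, $|EW_{i_0}(x)-V^*_{i_0}(x)|\le\theta/8+H\eta$.*

**Proof of Lemma 3.2:** Set $V^\pm_H=0$ and
$$V_i^\pm(x)=\max_a\big(R(x,a)+\rho_{\pm\theta}(V^\pm_{i+1}(Y))\big).$$
Conditioning on $Y$ and using backward induction gives
$$\rho_\theta(W_i(x))\le V_i^+(x)+(H-i)\eta,\qquad\rho_{-\theta}(W_i(x))\ge V_i^-(x)-(H-i)\eta.$$
The value $V_i^+(x)$ equals $\rho_\theta$ of the remaining total reward under a policy attaining the maxima. That reward lies in $[0,1]$, so Hoeffding's lemma gives $V_i^+\le V_i^*+\theta/8$. Similarly, $V_i^-(x)$ is at least $\rho_{-\theta}$ of the remaining reward under a policy optimal for $V^*$, so $V_i^-\ge V_i^*-\theta/8$. The last assertion follows from Jensen's inequality. ∎

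*Part (b).* We may assume $\theta\le1$. Define the law of $W_i(x)$ backwards by $\Pr(W_i(x)=w)=p_w(\mu)$, with $\mu$ as in Lemma 3.2. Each $\mu_a$ is supported in $[0,1-i/H]$, so (4) applies.

Let $\Delta$ be the distance from $W_i(x)$ to $[L_\theta,U_\theta]$. Since $\theta\Delta\le1$,
$$Ee^{\theta\Delta}\le1+2\theta E\Delta\le1+2C_0K/N^2.$$
Thus (9) holds with $\eta=2C_0K/(\theta N^2)$, and Lemma 3.2 gives $|EW_0(x_0)-V_0^*(x_0)|\le C\theta$.

We claim that the vector returned by PMS at $(i,x)$ has mean $(\Pr(W_i(x)=w))_w$. If this holds at stage $i+1$, then (6) has mean $\int g\,d\mu_a$. Different factors in a product use independent calls, so the claim holds at stage $i$. Hence the output has mean $EW_0(x_0)$. Only finitely many fixed bounded functions are used, so the output is uniformly bounded.

*Part (a).* When CMS outputs $0$, the claimed bound is at least $1$ for a suitable $C_K$. We may therefore assume that $n$ is large, $\theta\le1$ and $N_0\ge K$. Fix a node at stage $1\le i<H$. Let $\mu_a$ be the law of an observation for action $a$, and write $L=L_\theta(\mu)$ and $U=U_\theta(\mu)$.

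View $\psi$ as a function of a law $\nu$ on $\mathbb R^K$, through its marginals. Then $\psi(\nu)=\int f\,d\nu^{\otimes d}$ for some bounded symmetric $f$. Hence $|S|^d\psi(\hat\nu_S)$ is the sum of $f(X_{j_1},\dots,X_{j_d})$ over $S^d$. Inclusion–exclusion in (5) retains only the permutations, so $\Psi=f(X_1,\dots,X_d)$.

It follows that $\psi_t:=E[\Psi\mid t]$ equals $\psi$ at the conditional law of $X_1$. Since $|\psi|\le\delta$ at every law, (5) also gives
$$\theta|\Psi|\le(2e)^d\,\theta\delta\le2n^{-0.83}\ln n\le n^{-3/4}.$$
Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain
$$E[e^{\pm\theta\Psi}\mid t]\le\exp(\pm\theta\psi_t+n^{-3/2}).\tag{10}$$

By (3), the interval $[L_{m\theta},U_{m\theta}]$ for the conditional law of $X_1$ is $[L-t,U-t]$. If $L-\delta\le t\le U+\delta$, then (4) and convexity of the distance give
$$L-\eta'\le t+\psi_t\le U+\eta',\qquad\eta'=\frac{80C_0K}{m\theta d^2}\le\frac{CK}{\theta n\ln n}.\tag{11}$$
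Because $|\psi_t|\le\delta$, the upper bound also holds for $t<L-\delta$, and the lower bound also holds for $t>U+\delta$.

Since $t$ is a maximum of $K$ sample means, (3) gives
$$Ee^{n\theta(t-U)}\le K,\qquad Ee^{-n\theta(t-L)}\le1.\tag{12}$$
Consequently,
$$E\big[e^{\theta(t+\psi_t-U)};\,t>U+\delta\big]\le Ke^{-(n-2)\theta\delta}\le2Kn^{-2}.$$
The same bound holds for $E[e^{-\theta(t+\psi_t-L)};\,t<L-\delta]$. Together with (10) and (11), this proves (9) for the output $W_i(x)=t+\Psi$, with $\eta=CK/(\theta n\ln n)$. These outputs are uniformly bounded.

Put $Z=W_1(y)-V_1^*(y)$. By Lemma 3.2 and the choice of $\theta$, we have $Ee^{\pm\theta Z}\le e^{C\theta^2}$ for every $y$. Thus $|EZ|\le C\theta$, and the inequality $s^2\le e^s+e^{-s}-2$ gives $EZ^2\le C$.

Each root observation therefore estimates its optimal action value with bias at most $C\theta$ and variance at most $C$. The largest sample mean has root-mean-square error at most $C\theta+C\sqrt{K/\lfloor N_0/K\rfloor}$. This proves (a). ∎

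## 4 Comparison with Adaptive Algorithms

**Theorem 4.1** *Let $H\ge3$, $N\ge2$, $K\ge2$ and $N_0\ge1$. The following bounds hold even if $R$ is known in advance.*

*(a) If $\ln N_0\le4\cdot2^{H/80}\ln N$, then $\mathrm{Err}\ge c\min\{1,\ N_0^{-1/2}+\sqrt{H/(N\ln N)}\}$.*

*(b) For every $N_0$, $\mathrm{Err}\ge\mathrm{Bias}\ge c\min\{1,\sqrt{HK}/N\}$.*

Theorems 3.1 and 4.1, together with the estimate $0$, give (1) and (2). Averaging independent runs of PMS gives the assertion about $N_0\to\infty$.

### 4.1 Approximating a maximum

We use the standard duality for best uniform approximation. Let $f$ be continuous on a compact set, at distance $\varepsilon>0$ from a finite-dimensional space of continuous functions containing the constants. Then there are probability measures $\pi_\pm$ with finite disjoint supports that agree on that space and satisfy
$$\int f\,d\pi_+-\int f\,d\pi_-=2\varepsilon.$$

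We also use an observation in the style of Nisan and Szegedy (1994):
$$\text{a polynomial within }\tfrac14\text{ of }(1-q)^k\text{ on }[0,1]\text{ has degree at least }\sqrt{k/20}.\tag{13}$$
Indeed, it drops by more than $1/8$ between $0$ and $1/k$. If its degree is $j$, Markov's inequality bounds its derivative by $5j^2/2$.

**Lemma 4.1** *For $d\ge1$ and $K\ge2$, let $\varepsilon_d(K)$ be the best uniform error in approximating $\max_ap_a$ on $[0,1]^K$ by a polynomial of total degree at most $d$. Then $\varepsilon_d(K)\ge c\min\{1,\sqrt K/d\}$.*

This is a real-variable relative of the OR-composition theorem of Ben-David et al. (2018). We give a direct proof.

**Proof of Lemma 4.1:** Let $Q$ be a best approximant, $\delta=16\varepsilon_d(K)>0$ and $k=K-1$. We may assume $\delta\le1/36$. For $p\in[0,1]^k$, put
$$F(p)=\frac{Q(p,\frac12+\delta)-Q(p,\frac12)}{\delta}.$$
Then $|F|\le2$. Moreover, $F$ is within $1/8$ of $1$ when $\max p_a\le\frac12$, and within $1/8$ of $0$ when $\max p_a\ge\frac12+\delta$. Bernstein's derivative inequality in one coordinate gives $d\delta\ge c$.

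Let $f(q)=EF(\frac12+\delta B)$, where $B$ has independent Bernoulli$(q)$ coordinates. This polynomial is within $1/8$ of $(1-q)^k$ on $[0,1]$. We next bound it for complex $q$.

First suppose $\zeta\in\mathbb C^k$ has $|\zeta_a|\le9\delta$. Write $2\zeta_a=\sin(\alpha_a+i\beta_a)$ with $\alpha_a,\beta_a$ real and $|\beta_a|\le27\delta$. The function $s\mapsto F(\frac12+\frac12\sin(\alpha+s\beta))$ has exponential type at most $27d\delta$ and is bounded by $2$ on the real line. The Phragmén–Lindelöf bound at $s=i$ gives
$$|F(\tfrac12+\zeta)|\le2e^{27d\delta}.$$

Now let $|q|\le4$. Take independent $\zeta_a=9\delta e^{is_a}$, where $s_a$ has density
$$\frac1{2\pi}\Big(1+2\operatorname{Re}\Big[q\sum_{j\ge1}9^{-j}e^{-ijs}\Big]\Big)$$
on $[-\pi,\pi]$. This density is nonnegative, and $E\zeta_a^j=q\delta^j$ for all $j\ge1$. Hence $f(q)=EF(\frac12+\zeta)$, and $|f(q)|\le2e^{27d\delta}$.

By Cauchy's estimates, truncating $f$ at degree $\lceil27d\delta\rceil+2$ changes it by less than $1/8$ on $[0,1]$. Now (13) gives $\sqrt{k/20}\le27d\delta+3\le Cd\delta$. ∎

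### 4.2 A family of MDPs

A *block* is a finite controlled process of fixed length. It has a random initial internal state and emits one bit per step. Blocks come in pairs with signs $\pm$ and are built in three ways.

* **Basic block.** The length is $1$. The internal state $p\in[0,1]^K$ is drawn from a finitely supported law $\pi_\pm$. Action $a$ emits a Bernoulli$(p_a)$ bit.
* **Concatenation.** Blocks of the same sign are run in succession.
* **Selection of depth $k$.** A vector of $2^k$ signs is drawn from a law $\sigma_\pm$. The controller chooses a coordinate through $k$ binary decisions, which emit zeros. An inner block with the chosen sign follows.

A block's initial state is drawn afresh in the transition that enters it. For the basic blocks, put
$$q_\pm=E_{\pi_\pm}\max_ap_a,\qquad g=q_+-q_->0.$$
Mixing $\pi_-$ with $\pi_+$ reduces $g$ to any smaller positive value and preserves all matched moments.

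Take a pair $B_\pm$ of length $\ell\le2H/3-1$ in which every run passes through $T$ basic blocks. Define MDPs $M_\pm$ as follows. The state consists of the stage, the sum $z$ of the bits emitted so far, and the internal state. The root enters $B_\pm$. Each stage after the block pays $\phi(z)/H$, and earlier stages pay nothing. Here $\phi(z)$ is
$$\frac12+\frac{z-Tq_+}{20\sqrt T}$$
clipped to $[0,1]$. The total reward is $\beta\phi(z)$, where $\beta=(H-1-\ell)/H\ge1/3$.

**Lemma 4.2** *Suppose $g\le T^{-1/2}$ and some policy meets only positive basic blocks in $B_+$. Suppose also that in $B_-$, under every policy, each of the $T$ basic blocks is negative with probability at least $1/4$. Then the optimal value of $M_+$ exceeds that of $M_-$ by at least $g\sqrt T/480$.*

**Proof of Lemma 4.2:** Optimal values are nondecreasing in $z$, and the action in a basic block affects the future only through its bit. Some optimal policy in $M_-$ therefore maximizes $p_a$ in every basic block.

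Generate the bit of its $j$th basic block as $\mathbf 1\{u_j\le q_\pm\}$, according to that block's sign. The $u_j$ are independent and uniform on $[0,1]$, and $u_j$ is independent of that sign. Let $S$ be the final sum, and let $S_\pm=\sum_j\mathbf 1\{u_j\le q_\pm\}$. Then $S_-\le S\le S_+$, and the difference of values is at least $\beta E[\phi(S_+)-\phi(S)]$.

Let $\mathcal E$ be the event that both $S_\pm$ are within $10\sqrt T$ of $Tq_+$. On this range $\phi$ is affine. Given $u_j\in(q_-,q_+]$, both sums have variance at most $T/4$ and mean within $2\sqrt T$ of $Tq_+$. By Chebyshev's inequality, $\mathcal E$ then fails with probability below $1/8$. Hence
$$E[(S_+-S)\mathbf 1_{\mathcal E}]\ge Tg\big(\tfrac14-\tfrac18\big).$$
Multiplying by $\beta/(20\sqrt T)$ proves the lemma. ∎

An algorithm sees state names, so we must prevent them from revealing the internal state. In the *blind experiment*, a call reveals the stage, the sum $z$, and a uniformly chosen unused label from a large finite set. The next lemma uses the small-range polynomial argument of Zhandry (2012).

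**Lemma 4.3** *Let the values of $M_\pm$ differ by $\Delta$.*

*(i) If every tree algorithm's two blind observation laws are within $1/2$ in $\ell^1$ norm, then $\mathrm{Err}\ge\Delta/4$.*

*(ii) If these laws are always equal, then $\mathrm{Bias}\ge\Delta/2$.*

**Proof of Lemma 4.3:** Let $\mathcal Y$ be a finite set containing all internal states, and let $n$ bound the total number of calls. Fix $s_*>n$ and use $\Lambda=s_*|\mathcal Y|$ labels. For $s\le s_*$, split each internal state into $s$ copies, entered with equal probabilities. Name the copies by a uniformly random injection into the labels. This gives a random MDP with the same optimal value. Its reward function depends only on the stage and $z$ and is the same for both signs.

Suppose a call enters internal state $y$, when $j$ copies of $y$ and $k$ labels have been seen. Each previously seen label of $y$ has probability $1/s$. Each unseen label has probability $(1-j/s)/(\Lambda-k)$. The probability of any observation record is thus a polynomial of degree at most $n$ in $1/s$. Its value at $1/s=0$ is the probability in the blind experiment.

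At $s=s_*$, the real and blind laws differ by at most $n^2/s_*$ in total variation. Letting $s_*\to\infty$ in the two-point testing bound proves (i).

For (ii), suppose an algorithm has worst-case bias $B<\infty$. Its mean outputs in the two random MDPs are polynomials $f_\pm(1/s)$ of degree at most $n$. They are bounded by $1+B$ at $s=1,\dots,n+1$, so their coefficients are bounded independently of $s_*$. Since $f_+(0)=f_-(0)$, the difference $f_+(1/s_*)-f_-(1/s_*)$ tends to zero. Hence $\Delta\le2B$. ∎

### 4.3 Proof of the lower bounds

**Proof of Theorem 4.1(b):** By duality, choose $\pi_\pm$ with equal moments through total degree $N$ and with
$$g=\min\{2\varepsilon_N(K),\,T^{-1/2}\},\qquad T=\lfloor H/3\rfloor.$$
Concatenate $T$ basic blocks. Every node in a basic block has its own independent $p$. In the blind experiment, that node contributes to the probability of a record the expectation of a product of at most $N$ terms $p_a$ or $1-p_a$. This is true whatever the order of the calls. The two blind laws are therefore equal, and Lemmas 4.1–4.3 give (b). ∎

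**Proof of Theorem 4.1(a):** For the term $N_0^{-1/2}$, let the root lead to an absorbing state with reward $1/H$ with probability $\frac12$ or $\frac12+cN_0^{-1/2}$. Otherwise it leads to an absorbing state with reward zero. The usual two-point bound for a Bernoulli mean applies.

For the horizon term, use two actions and let all other actions duplicate one of them. Put $D=2N$. The *full tree* of a block records the bits obtained by calling both actions $N$ times at every node. Every blind experiment can be simulated from $N_0$ independent full trees. For a pair of blocks, let $\alpha$ be the $\ell^1$ distance between the laws of their full trees.

*The basic pair.* Set
$$d=1+\lceil30\log_2D\rceil,\qquad\omega^2=\min\{1,\,d/(4eD)\}.$$
Take dual measures for $\varepsilon_d(2)$ and shrink them by the factor $\omega$ about $(\frac12,\frac12)$. By Lemma 4.1, the resulting gap is
$$g_0=2\omega\,\varepsilon_d(2)\ge c/\sqrt{N\ln N}.$$
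Encode the $D$ bits as signs $x_j$. Given $p$, their density relative to the uniform law is $\prod_j(1+(2p_{a(j)}-1)x_j)$, where $a(j)$ is the action used for bit $j$. Terms of degree at most $d$ have equal averages under the two measures. By Cauchy–Schwarz and Parseval's identity,
$$\alpha^2\le4\sum_{j>d}\binom Dj\omega^{2j}\le4\sum_{j>d}4^{-j}.$$
Thus $\alpha\le2^{1-d}\le D^{-30}$. This remains true if the gap is reduced by mixing.

*Concatenation.* The full tree of two concatenated copies of a block of length $\ell$ consists of $1+D^\ell$ independent full trees of that block. Hence
$$\alpha_{\rm new}\le D^{\ell+1}\alpha.\tag{14}$$

*Selection.* Suppose $\sigma_\pm$ have equal marginals on every set of fewer than $r$ coordinates, where $r\ge2$. If $D^k\alpha\le1$, then a selection of depth $k$ satisfies
$$\alpha_{\rm new}\le(D^k\alpha)^r.\tag{15}$$
To prove this, note that each of the $2^k$ coordinates is reached $N^k$ times in the full tree. Let $Q_\pm$ be the joint law of these $N^k$ independent inner trees, so that $\|Q_+-Q_-\|_1\le N^k\alpha$. Given the sign vector, the full tree has law
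$$\bigotimes_j\big(Q_-+\mathbf 1\{\text{coordinate }j\text{ is positive}\}\,(Q_+-Q_-)\big).$$
Expand this product and average under $\sigma_\pm$. Terms with fewer than $r$ factors $Q_+-Q_-$ cancel in the difference. The rest have total norm at most $\sum_{j\ge r}(D^k\alpha)^j/j!$, which proves (15).

In a *simple selection*, $\sigma_+$ makes exactly one uniformly chosen coordinate positive. The law $\sigma_-$ makes all coordinates positive with probability $2^{-k}$, and all negative otherwise. Here (15) holds with $r=2$. This squaring resembles the XOR step of Sahai and Vadhan (2003). The useful feature here is that the controller's value gap is almost preserved.

*The recursion.* Level $0$ is the basic pair. To form level $j\ge1$, concatenate two copies of level $j-1$, and then apply two successive simple selections of depth $j+2$. A run of level $j$ meets $2^j$ basic blocks. The length satisfies $\ell_j=2\ell_{j-1}+2(j+2)$, so
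$$\ell_j=9\cdot2^j-2j-8.$$
We claim that $\alpha_j\le D^{-30\cdot2^j}$. Assume this at level $j-1$. By (14) and two applications of (15),
$$-\log_D\alpha_j\ge4\big(15\cdot2^j-\ell_{j-1}-1\big)-6(j+2)\ge42\cdot2^j-6j-16\ge30\cdot2^j,$$
which proves the claim.

*The final pair.* If $H<160$, use the basic pair and $T=1$.

Otherwise, let $T=2^J$ be the largest power of two not exceeding $H/20$. Then $T\ge8$ and $T>H/40$. Apply to level $J$ one further selection of depth $T$, chosen as follows. Put $r=\lceil\sqrt{2^T/20}\,\rceil$. No polynomial of degree below $r$ approximates OR on $2^T$ bits within $1/4$, since averaging it over independent Bernoulli$(q)$ bits would contradict (13). Duality gives laws $\sigma_\pm$ with equal marginals on fewer than $r$ coordinates. The all-negative vector has probability at least $1/2$ under $\sigma_-$. Since the supports are disjoint, it has probability zero under $\sigma_+$. The final length is at most $10T\le2H/3-1$, and (15) gives $\alpha\le D^{-29Tr}$.

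In both cases $T\ge H/160$ and
$$\alpha\le D^{-7\cdot2^{H/80}}.$$
The hypothesis on $N_0$ now gives $N_0\alpha\le1/2$.

It remains to check Lemma 4.2. A positive selection always offers a positive coordinate, so some policy in $B_+$ meets only positive basic blocks. In $B_-$, a basic block is negative if every selection enclosing it draws the all-negative vector. Under every policy, this has probability at least
$$\frac12\Big(1-\sum_{j\ge1}2\cdot2^{-(j+2)}\Big)=\frac14.$$
Take $g=\min\{g_0,T^{-1/2}\}$. Lemmas 4.2 and 4.3(i) give
$$\mathrm{Err}\ge c\,g\sqrt T\ge c\min\Big\{1,\sqrt{\frac H{N\ln N}}\Big\}.$$
Together with the bound $cN_0^{-1/2}$, this proves (a). ∎

### 4.4 Consequences for AMS and sparse sampling

**Corollary 4.1** *Let $H\ge3$, and let $N_0=N$ exceed a suitable absolute constant. Any tree algorithm whose variance is at most $N^{2^{H/80}}$ on every MDP has worst-case bias at least $c\min\{1,\sqrt{H/(N\ln N)}\}$.*

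**Proof of Corollary 4.1:** Average $\lfloor N^{2+2^{H/80}}\rfloor$ independent runs. The root budget satisfies the hypothesis of Theorem 4.1(a). The bias is unchanged, and the standard deviation is at most $2/N$. For large $N$, this is less than half the lower bound on the error. ∎

The output of AMS lies in $[0,1]$, so the corollary applies to it. No allocation rule or backup with output in $[0,1]$ can have bias $O(H\ln N/N)$ uniformly over MDPs.

**Proposition 4.1** *Let $H\ge3$. Sparse sampling calls each action $n$ times at every node and returns the largest sample mean. Its worst-case bias lies between $c\min\{1,\sqrt{H/n}\}$ and $\sqrt{H\ln K/(2n)}$.*

**Proof of Proposition 4.1:** By (12) and the monotonicity of $\rho_\theta$, condition (9) holds for every $\theta>0$ with $\eta=\ln K/(n\theta)$. Optimizing $\theta$ in Lemma 3.2 gives the upper bound.

For the lower bound, use an MDP as in Section 4.2 with $T=\lfloor H/3\rfloor$ steps in which every action emits a fair bit. The larger of two actions' empirical frequencies of ones has mean $q\ge\frac12+c/\sqrt n$. The backup is at least the sample mean of the action attaining this frequency. Its mean output $v_i(z)$ therefore satisfies
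$$v_i(z)\ge q\,v_{i+1}(z+1)+(1-q)\,v_{i+1}(z).$$
Define $\phi$ using $q_-=\frac12$ and $q_+=\frac12+\min\{q-\frac12,T^{-1/2}\}$. The mean root output is at least $\beta E\phi(S_+)$, while the true value is $\beta E\phi(S_-)$. The calculation in Lemma 4.2, with $S=S_-$, completes the proof. ∎

## 5 Concluding Remarks

For a fixed action set and a budget per node, the optimal worst-case order is obtained by changing the backup, with no adaptive allocation. Adaptivity may still help on particular MDPs, or when the total number of calls is the constraint.

The results concern value estimation, and we make no claim about the quality of a policy derived from these estimates. Both algorithms grow trees of size exponential in $H$, and we have not optimized their constants. PMS shows what the observations determine in principle. By Corollary 4.1, whenever its bias is substantially below the horizon term in (1), its worst-case variance is necessarily enormous.

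Two questions remain open. The first is the sharp dependence of (1) on $|A|$. The second is how the minimax error passes from (1) to (2) as $N_0$ grows beyond the range of Theorem 4.1(a).
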